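# Strong convergence without viscosity of inertial extragradient and projection algorithms for optimal control problems, with two counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether projection algorithms need a viscosity term to converge strongly on control-constrained optimal control problems. We prove that Tseng's extragradient algorithm with inertia and adaptive step size, the gradient projection method and FISTA converge in norm without it on several basic classes. These include convex terminal costs, strongly convex state costs, and all time-invariant single-input problems with a convex quadratic state cost. No Tikhonov term, bang-bang structure, source condition or uniqueness is assumed. We also prove that the same algorithms can converge only weakly on a time-invariant linear-quadratic tracking problem with three inputs, and on the double integrator with a smooth convex running cost.

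**Keywords:** Pseudomonotone variational inequality; Tseng's extragradient method; inertial method; strong convergence; optimal control problem

**MSC:** 47J20, 47J25, 49M05, 65K15

## 1. Introduction

This paper asks when the controls produced by a projection method converge in norm. Let $\Omega\subset\mathbb R^d$ be bounded and open, let $H=L^2(\Omega;\mathbb R^m)$, and let
$$C=\{u\in H:\ u(t)\in U(t)\text{ a.e.}\}$$
with compact convex sets $U(t)$. For $\mathcal A:H\to H$ we consider the problem
$$\text{find }u^*\in C\text{ such that }\langle \mathcal Au^*,u-u^*\rangle\ge0,\quad\forall u\in C,\tag{VIP}$$
whose solution set is written $\mathrm{VI}(C,\mathcal A)$. The mapping $\mathcal A$ is *pseudomonotone* on $C$ if, for $u,v\in C$, the inequality $\langle\mathcal Av,u-v\rangle\ge0$ implies $\langle\mathcal Au,u-v\rangle\ge0$. Our model case is $\Omega=(0,T)$ and $\mathcal A=\nabla J$, where
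$$J(u)=g(x(T))+\int_0^T\big[\ell(t,x(t))+\rho(t)\cdot u(t)\big]dt,\qquad \dot x=A(t)x+B(t)u,\quad x(0)=x^0.\tag{OC}$$

Two classical schemes are the gradient projection method
$$u_{n+1}=P_C(u_n-\gamma\mathcal Au_n)\tag{PGM}$$
and the extragradient method of Tseng [17],
$$y_n=P_C(u_n-\gamma\mathcal Au_n),\qquad u_{n+1}=y_n-\gamma(\mathcal Ay_n-\mathcal Au_n).\tag{TEGM}$$
Adding Nesterov's inertia to (PGM) gives FISTA [5]. On smooth convex problems all three converge weakly; for FISTA this is a recent result [7, 11]. Strong convergence can fail for gradient-type methods, as shown by Baillon [1], Güler [9] and Hundal [10]; see also [4] and, for FISTA, [8]. Those examples are built in an abstract Hilbert space and do not come from control systems.

The usual remedy is to change the algorithm. Tan and Qin [16] combine (TEGM) with inertia, an adaptive step size and the viscosity step
$$u_{n+1}=\varphi_nf(z_n)+(1-\varphi_n)z_n,\qquad \varphi_n\to0,\quad\sum\varphi_n=\infty,\tag{1.1}$$
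where $z_n$ is the output of Tseng's step and $f$ is a contraction. They prove strong convergence and apply the method to two instances of (OC). Those experiments use $\varphi_n=10^{-4}/(n+1)$ for at most 1000 steps, so the total viscosity is below $10^{-3}$. This raises the question whether control problems need (1.1) at all.

The answers we know for unmodified methods require special structure. Preininger and Vuong [15] prove strong convergence of (PGM) for bang-bang solutions, under a condition on the switching function. FISTA converges strongly for quadratic costs with affine constraints [3], and [6] treats certain feasibility problems with lattice cones. For box-constrained tracking problems, Pörner and Wachsmuth [14] report that they could not prove strong convergence of the proximal point method, and use a Bregman iteration instead.

We answer the question in both directions.

1. Without viscosity and without any structural assumption on the solution, the methods converge strongly in each of the following cases: $\ell=0$; $\ell$ is strongly convex; the problem is time-invariant and linear-quadratic with one input (Corollary 3.1). Singular arcs of any order and chattering are allowed. These results follow from a general theorem on (VIP), which also covers elliptic and parabolic tracking.
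2. Just outside these classes, strong convergence fails (Theorem 4.1). In one counterexample the system, the control set and the quadratic weight are explicit, and only the target is constructed. In the other, the system is the double integrator of [16, Example 4.5].

Section 2 collects tools. Section 3 proves strong convergence. Section 4 contains the examples and counterexamples, and Section 5 lists what remains open.

## 2. Preliminaries

We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean norms. Functions on $\Omega$ are extended by zero. Throughout, we assume:

**(C1)** The map $t\mapsto U(t)$ is measurable, and its values are nonempty compact convex subsets of a fixed ball.

The projection $P_C$ acts pointwise. Hence an element $\nu$ of the normal cone $N_C(y)$ is normal to $U(t)$ at $y(t)$ for a.e. $t$. For uniformly bounded functions on $\Omega$, convergence in measure implies convergence in $H$. We call $\{u_n\}$ a *regular average* of $\{z_n\}$ if $u_n=\sum_{k\le n}\pi_{nk}z_k$ with convex weights such that $\pi_{nk}\to0$ for each fixed $k$.

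For a convex set $U$ and $a\in U$, the *face direction* at $a$ is the subspace
$$V(U,a)=\{w:\ a\pm\tau w\in U\text{ for some }\tau>0\}.$$
Polytopes, balls and their products have finitely many face directions. So does the family of all coordinate boxes.

Given $u^*\in C$, put $V(t)=V(U(t),u^*(t))$ and let $\Pi(t)$ be the orthogonal projection onto $V(t)$. The space $V(t)$ is spanned by the symmetric convex set $W(t)=(U(t)-u^*(t))\cap(u^*(t)-U(t))$. This set depends measurably on $t$, so $\Pi$ is measurable.

**Lemma 2.1** (Young measures, [13, Theorem 6.2]). *Every bounded sequence $\{y_n\}$ in $L^\infty(\Omega;\mathbb R^m)$ has a subsequence, with an associated measurable family of probability measures $\mu_t$, such that $f(\cdot,y_n)\rightharpoonup\int f(\cdot,a)\,d\mu_{\cdot}(a)$ in $L^1$ for every bounded Carathéodory function $f$.*

Part (i) of the next lemma is a version of results of Visintin [18] and Balder [2]. Part (ii) is a pointwise form of Moreau's argument for fixed point sets with interior [12].

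**Lemma 2.2.** *Let $u^*,y_n\in C$.*

*(i) If $y_n\rightharpoonup u^*$, then $(I-\Pi)(y_n-u^*)\to0$ in $H$.*

*(ii) If $\nu_n\in N_C(y_n)$ and $\sum\langle\nu_n,y_n-u^*\rangle<\infty$, then $\sum|\Pi(t)\nu_n(t)|<\infty$ a.e.*

*(iii) If $u^*\in\mathrm{VI}(C,\mathcal A)$, then $\Pi\mathcal Au^*=0$.*

*Proof.* (i) Apply Lemma 2.1 to an arbitrary subsequence. For a.e. $t$, the measure $\mu_t$ is supported in $U(t)$ and has barycenter $u^*(t)$. A barycenter lies in the relative interior of the convex hull of the support. Therefore $\operatorname{supp}\mu_t\subset u^*(t)+V(t)$. Now take $f(t,a)=\min\{1,|(I-\Pi(t))(a-u^*(t))|\}$.

(ii) The set $W(t)$ contains a ball of $V(t)$ centered at $0$, of some radius $c(t)>0$. Since $u^*(t)+W(t)\subset U(t)$,
$$c(t)|\Pi(t)\nu_n(t)|\le\nu_n(t)\cdot(y_n(t)-u^*(t)).$$
By Tonelli's theorem, the right side is summable for a.e. $t$.

(iii) Use the same inequality with $u^*$ and $-\mathcal Au^*$ in place of $y_n$ and $\nu_n$. ∎

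For $\sigma\in(0,\infty)^d$ define
$$\|f\|_\pm=\Big\|\big(1+\textstyle\sum_i|\xi_i|^{\sigma_i}\big)^{\pm1}\hat f(\xi)\Big\|.$$
If all $\sigma_i$ equal $s$, these are equivalent to the norms of $H^{\pm s}(\mathbb R^d)$. Fix an integer $r\ge\max\sigma_i$. Put $\Delta_hf=f(\cdot+h)-f$ and $K_R=\{h:|h_i|\le R^{-1/\sigma_i}\ \forall i\}$.

**Lemma 2.3.** *There is a constant $c$ such that, for all $R\ge1$,*
$$\sup_{h\in K_R}\|\Delta_h^rf\|\le\frac cR\|f\|_+,\qquad \|f\|\le c\sup_{h\in K_R}\|\Delta_h^rf\|+cR\|f\|_-.$$

*Proof.* Let $\mu(\xi)=\max_iR^{-1/\sigma_i}|\xi_i|$. For $h\in K_R$,
$$|e^{\mathrm ih\cdot\xi}-1|^r\le(2d)^r\min\{1,\mu\}^r\le(2d)^rR^{-1}\max_i|\xi_i|^{\sigma_i}.$$
Plancherel's theorem gives the first bound.

For the second, note that $1+\sum|\xi_i|^{\sigma_i}\le(d+1)R$ where $\mu\le1$. Where $R^{-1/\sigma_i}|\xi_i|\ge1$, the mean of $|e^{\mathrm i\tau\xi_i}-1|^{2r}$ over $|\tau|\le R^{-1/\sigma_i}$ is at least $(2-2\sin1)^r$, by Jensen's inequality. Multiply by $|\hat f|^2$ and integrate over these regions. ∎

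## 3. Main results

Besides (C1), we use the following assumptions.

**(C2)** The mapping $\mathcal A$ is $L$-Lipschitz on $H$ and pseudomonotone on $C$, and $\mathrm{VI}(C,\mathcal A)\neq\emptyset$. If $y_n\rightharpoonup y$ in $C$, then $\mathcal Ay_n\to\mathcal Ay$.

**(C3)** One of the following two conditions holds.

**(F)** The range of $\mathcal A$ lies in a finite-dimensional subspace.

**(S)** The sets $U(t)$ have countably many face directions altogether. There are $\sigma\in(0,\infty)^d$ and a bounded measurable matrix function $\Gamma$ such that $(\mathcal Au-\mathcal Av)(t)\in\operatorname{ran}\Gamma(t)^{\mathsf T}$ a.e. for all $u,v\in H$. For every $\chi\in C_c^\infty(\Omega)$, the quantity
$$Q_\chi(u,v)=\|\chi\Gamma(u-v)\|_-^2+\|\chi(\mathcal Au-\mathcal Av)\|_+^2$$
satisfies
$$Q_\chi(u,u^*)\le c_\chi\langle\mathcal Au,u-u^*\rangle,\qquad\forall u\in C,\ u^*\in\mathrm{VI}(C,\mathcal A).\tag{3.1}$$

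For the second algorithm we add:

**(C4)** We have $\mathcal A=\nabla J$ with $J$ convex on $H$. In case (S), moreover,
$$Q_\chi(u,v)\le c_\chi D(u,v),\qquad\forall u,v\in H,\tag{3.2}$$
where $D(u,v)=J(u)-J(v)-\langle\nabla J(v),u-v\rangle$.

Inequality (3.2) implies (3.1), because $Q_\chi$ is symmetric and $D(u^*,u)\le\langle\mathcal Au,u-u^*\rangle$ for $u\in C$.

---

**Algorithm 1** (Inertial Tseng's extragradient algorithm without viscosity)

**Initialization:** Choose $\delta\ge0$, $\gamma_1>0$, $\phi\in(0,1)$, a summable sequence $\epsilon_n\ge0$, and $u_0,u_1\in H$.

**Iterative steps:**
$$s_n=u_n+\delta_n(u_n-u_{n-1}),\qquad y_n=P_C(s_n-\gamma_n\mathcal As_n),\qquad u_{n+1}=y_n-\gamma_n(\mathcal Ay_n-\mathcal As_n),$$
$$\delta_n=\min\Big\{\frac{\epsilon_n}{\|u_n-u_{n-1}\|},\delta\Big\},\qquad\gamma_{n+1}=\min\Big\{\frac{\phi\|s_n-y_n\|}{\|\mathcal As_n-\mathcal Ay_n\|},\gamma_n\Big\}.$$
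A quotient with zero denominator is read as $+\infty$.

---

**Algorithm 2** (Gradient projection algorithm with or without inertia)

**Initialization:** Choose $0<\gamma\le1/L$, $u_0=u_1\in C$, and numbers $\alpha_n\ge1$ with $\alpha_0=\alpha_1=1$ and $\alpha_n^2-\alpha_n\le\alpha_{n-1}^2$. Assume that either $\alpha_n\equiv1$ or $\inf_{n\ge1}\alpha_n/n>0$.

**Iterative steps:**
$$s_n=u_n+\frac{\alpha_{n-1}-1}{\alpha_n}(u_n-u_{n-1}),\qquad u_{n+1}=P_C(s_n-\gamma\mathcal As_n).$$

---

Algorithm 1 is the algorithm of [16] with $\varphi_n=0$. Algorithm 2 contains (PGM) and the original FISTA.

The next two lemmas are the standard estimates, except that we keep the nonnegative terms that are usually discarded.

**Lemma 3.1.** *Suppose that (C1) and (C2) hold. In Algorithm 1, put $\nu_n=s_n-\gamma_n\mathcal As_n-y_n\in N_C(y_n)$. For every solution $v$, the sequence $\|u_n-v\|$ converges and*
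$$\sum\langle\mathcal Ay_n,y_n-v\rangle<\infty,\qquad\sum\langle\nu_n,y_n-v\rangle<\infty.$$
*Moreover, $u_n-y_n\to0$, and $\{u_n\}$ converges weakly to a solution.*

*Proof.* As in [16, Lemma 3.1], $\gamma_n$ is nonincreasing and at least $\min\{\gamma_1,\phi/L\}$. The step size rule gives $\|u_{n+1}-y_n\|\le\phi(\gamma_n/\gamma_{n+1})\|s_n-y_n\|$. We also have
$$u_{n+1}=s_n-\gamma_n\mathcal Ay_n-\nu_n.\tag{3.3}$$
Expanding $\|u_{n+1}-v\|^2$ and $\|s_n-v\|^2$ around $y_n$ gives
$$\begin{aligned}\|u_{n+1}-v\|^2\le{}&\|s_n-v\|^2-\Big(1-\frac{\phi^2\gamma_n^2}{\gamma_{n+1}^2}\Big)\|s_n-y_n\|^2\\&-2\gamma_n\langle\mathcal Ay_n,y_n-v\rangle-2\langle\nu_n,y_n-v\rangle.\end{aligned}\tag{3.4}$$
Both inner products are nonnegative, and the factor in parentheses tends to $1-\phi^2$. Since $\sum\|s_n-u_n\|<\infty$, the sequence $\|u_n-v\|$ converges and the three subtracted terms are summable. In particular, $s_n-y_n\to0$ and $u_n-y_n\to0$.

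For $w\in C$ we have $\gamma_n\langle\mathcal As_n,w-y_n\rangle\ge\langle s_n-y_n,w-y_n\rangle\to0$. By (C2), every weak cluster point solves (VIP). Opial's lemma gives weak convergence. ∎

**Lemma 3.2.** *Suppose that (C1) and (C2) hold and $\mathcal A=\nabla J$ with $J$ convex. In Algorithm 2, put*
$$z_n=u_{n-1}+\alpha_{n-1}(u_n-u_{n-1}),\qquad\nu_n=s_n-\gamma\mathcal As_n-u_{n+1}\in N_C(u_{n+1}),$$
$$j_n=J(u_n)-\min_CJ,\qquad T_n=\sum_{1\le k<n}\alpha_k.$$
*For every solution $v$, the sequence $E_n(v)=\|z_n-v\|^2+2\gamma\alpha_{n-1}^2j_n$ is nonincreasing and*
$$\sum\alpha_nD(v,s_n)<\infty,\qquad\sum\alpha_n\langle\nu_n,u_{n+1}-v\rangle<\infty.$$
*Moreover, $j_n=O(1/T_n)$, and $\{u_n\}$ is a regular average of $\{z_n\}$ that converges weakly to a solution.*

*Proof.* The definitions give
$$u_{n+1}=\Big(1-\frac1{\alpha_n}\Big)u_n+\frac{z_{n+1}}{\alpha_n},\qquad z_{n+1}=z_n-\alpha_n(\gamma\mathcal As_n+\nu_n).\tag{3.5}$$
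We have $\alpha_n\le\alpha_{n-1}+1$, so $\alpha_n\le n$ and $\sum1/\alpha_n=\infty$. Thus the average in (3.5) is regular.

For $w\in C$, the descent lemma gives
$$2\gamma\big(J(u_{n+1})-J(w)\big)\le\|s_n-w\|^2-\|u_{n+1}-w\|^2-2\gamma D(w,s_n)-2\langle\nu_n,u_{n+1}-w\rangle.$$
Add $\alpha_n(\alpha_n-1)$ times this inequality for $w=u_n$ to $\alpha_n$ times the one for $w=v$. We obtain
$$E_{n+1}(v)+2\gamma(\alpha_{n-1}^2-\alpha_n^2+\alpha_n)j_n+2\gamma\alpha_nD(v,s_n)+2\alpha_n\langle\nu_n,u_{n+1}-v\rangle\le E_n(v).$$
This proves monotonicity and summability. If $\inf\alpha_n/n>0$, then $j_n=O(n^{-2})$ and $T_n\le n^2$. If $\alpha_n\equiv1$, then $j_n$ is summable and nonincreasing. In both cases $j_n=O(1/T_n)$, so all weak cluster points are solutions.

We finish as in [7, 11]. If $v,v'$ are weak cluster points, then $E_n(v)-E_n(v')$ converges. Hence $\langle z_n,v-v'\rangle$ converges, and so does its regular average $\langle u_n,v-v'\rangle$. This forces $v=v'$. ∎

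The following compactness lemma is the central step. In case (b), the error is smooth below a certain scale and has vanishing averages above that scale, so it cannot oscillate.

**Lemma 3.3.** *Let $y_n\in C$, $y_n\rightharpoonup u^*$ and $e_n=y_n-u^*$. Let $\Lambda_n\in H$ be such that $w_n=\Pi(e_n+\Lambda_n)$ converges in measure to an a.e. finite function $w$. Then $\|e_n\|\to0$ in each of the following cases.*

*(a) All $\Lambda_n$ lie in one finite-dimensional subspace.*

*(b) The function $\Pi$ takes countably many values. For some bounded measurable $\Gamma$, we have $\Lambda_n(t)\in\operatorname{ran}\Gamma(t)^{\mathsf T}$ a.e. and, for every $\chi\in C_c^\infty(\Omega)$, $\|\chi\Lambda_n\|_+<\infty$ and*
$$(1+\|\chi\Lambda_n\|_+)\,\|\chi\Gamma e_n\|_-\to0.\tag{3.6}$$

*Proof.* The hypotheses pass to subsequences, so it suffices to prove convergence along a subsequence. By Lemma 2.2(i), $(I-\Pi)e_n\to0$.

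(a) The functions $\Pi\Lambda_n=w_n-\Pi e_n$ are bounded in measure and lie in a finite-dimensional space. They are therefore bounded in norm. Otherwise a normalized subsequence would converge both to a unit vector in norm and to zero in measure. So $\Pi\Lambda_n$ converges along a subsequence. Along it, $\Pi e_n$ converges in measure, hence in $H$, and the limit is its weak limit $0$.

(b) We first show that $\Gamma e_n\to0$. Fix $\chi$, and let $a_n$ and $b_n$ be the first and second factors in (3.6). Put $R_n=a_n(a_nb_n+1/n)^{-1/2}$. Then
$$R_n\to\infty,\qquad a_n/R_n\to0,\qquad R_nb_n\to0.$$
Take arbitrary $h_n\in K_{R_n}$, so that $h_n\to0$. Write
$$\chi e_n=f_n-\Pi\chi\Lambda_n,\qquad f_n=\chi\big((I-\Pi)e_n+w_n\big).$$
We have $f_n\to\chi w$ in measure. By Lusin's theorem, $\Delta_{h_n}^r(\chi w)\to0$ in measure. Hence $\Delta^r_{h_n}f_n\to0$ in measure.

The level sets of $\Pi$ form a countable measurable partition of $\Omega$. Therefore $\Pi(t+ih_n)=\Pi(t)$ for $i=1,\dots,r$, except on a subset of $\Omega$ whose measure tends to zero. Off this subset,
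$$\Delta_{h_n}^r(\chi e_n)=\Delta_{h_n}^rf_n-\Pi\Delta_{h_n}^r(\chi\Lambda_n).$$
By Lemma 2.3, the last term has norm at most $ca_n/R_n\to0$. The left side is uniformly bounded and, for large $n$, supported in $\Omega$. It thus tends to zero in $L^2$.

The difference $\Delta_{h_n}^r(\Gamma\chi e_n)-\Gamma\Delta_{h_n}^r(\chi e_n)$ is a fixed linear combination of the functions
$$\big(\Gamma(\cdot+ih_n)-\Gamma\big)(\chi e_n)(\cdot+ih_n),\qquad i=1,\dots,r.$$
These tend to zero in $L^2$, because $e_n$ is uniformly bounded. Since $h_n$ was arbitrary, $\sup_{h\in K_{R_n}}\|\Delta_h^r(\chi\Gamma e_n)\|\to0$. The second bound of Lemma 2.3 and $R_nb_n\to0$ give $\chi\Gamma e_n\to0$. Since $\chi$ was arbitrary and $\Gamma e_n$ is uniformly bounded, $\Gamma e_n\to0$.

Let $\Pi_0(t)$ be the orthogonal projection onto $V(t)\cap\ker\Gamma(t)$. Then $\Pi_0\Lambda_n=0$, so $\Pi_0e_n=\Pi_0w_n$ converges in measure. It therefore converges in $H$ to its weak limit $0$. For each $t$, the expression
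$$|(I-\Pi(t))a|+|\Gamma(t)a|+|\Pi_0(t)a|$$
is a norm of $a\in\mathbb R^m$. Along a subsequence, its value at $e_n(t)$ tends to zero for a.e. $t$. Hence $e_n\to0$ a.e., and so in $H$. ∎

**Theorem 3.1.** *Under (C1)–(C3), the sequence $\{u_n\}$ of Algorithm 1 converges in norm to a solution of (VIP). Under (C1)–(C4), the same holds for Algorithm 2.*

*Proof.* Let $u^*$ be the weak limit given by Lemma 3.1 or 3.2, and define $\Pi$ from $u^*$.

**Claim 1.** *For Algorithm 1, put $\Lambda_n=\sum_{k<n}\gamma_k(\mathcal Ay_k-\mathcal Au^*)$. Then $\Pi(y_n-u^*+\Lambda_n)$ converges in measure.*

Sum (3.3) and use $\Pi\mathcal Au^*=0$. This gives
$$\Pi(y_n-u^*+\Lambda_n)=\Pi\Big(y_n-u_n+u_1-u^*+\sum_{k<n}(s_k-u_k)\Big)-\sum_{k<n}\Pi\nu_k.$$
The first term converges in $H$. The last sum converges a.e., by Lemmas 3.1 and 2.2(ii).

**Claim 2.** *Algorithm 1 converges in norm.*

In case (F), apply Lemma 3.3(a). In case (S), the numbers $g_n=\langle\mathcal Ay_n,y_n-u^*\rangle$ are summable. By (3.1) and the Cauchy–Schwarz inequality,
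$$\|\chi\Lambda_n\|_+\le\gamma_1\sum_{k<n}\sqrt{c_\chi g_k}=O(\sqrt n),\qquad\|\chi\Gamma(y_n-u^*)\|_-\le\sqrt{c_\chi g_n}.$$
Choose a subsequence along which $ng_n\to0$. Along it, (3.6) holds for every $\chi$, so $y_n\to u^*$ by Lemma 3.3(b). Since $u_n-y_n\to0$ and $\|u_n-u^*\|$ converges, the whole sequence converges to $u^*$.

**Claim 3.** *For Algorithm 2, put $\Lambda_n'=\gamma\sum_{k<n}\alpha_k(\mathcal As_k-\mathcal Au^*)$ and $\Lambda_n=\sum_{k\le n}\pi_{nk}\Lambda_k'$, with the averaging weights of Lemma 3.2. Then $\Pi(u_n-u^*+\Lambda_n)$ converges a.e.*

By (3.5),
$$\Pi(z_n-u^*+\Lambda_n')=\Pi(z_1-u^*)-\sum_{k<n}\alpha_k\Pi\nu_k.$$
This converges a.e. by Lemmas 3.2 and 2.2(ii). Regular averaging preserves the limit.

**Claim 4.** *Algorithm 2 converges in norm.*

In case (F), apply Lemma 3.3(a). In case (S), put $D_k=D(u^*,s_k)$. For $n>N$,
$$\sum_{k<n}\alpha_k\sqrt{D_k}\le\sum_{k<N}\alpha_k\sqrt{D_k}+\sqrt{T_n}\Big(\sum_{k\ge N}\alpha_kD_k\Big)^{1/2}.$$
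Since $N$ is arbitrary, (3.2) yields $\|\chi\Lambda_n\|_+=o(\sqrt{T_n})$. It also yields
$$\|\chi\Gamma(u_n-u^*)\|_-^2\le c_\chi D(u_n,u^*)\le c_\chi j_n=O(1/T_n).$$
Thus (3.6) holds, and Lemma 3.3(b) completes the proof. ∎

We now return to (OC). Let $A$ and $B$ be bounded and measurable, and let $\rho\in H$. Let $g$ and $\ell(t,\cdot)$ be convex, with gradients that are Lipschitz uniformly in $t$. Assume that $\ell$ is measurable in $t$, with $\ell(\cdot,0)\in L^1$ and $\nabla_x\ell(\cdot,0)\in L^2$.

**Corollary 3.1.** *Algorithms 1 and 2 converge in norm to an optimal control of (OC) in each of the following cases.*

*(i) $\ell=0$.*

*(ii) The function $\ell(t,\cdot)$ is strongly convex uniformly in $t$, $B$ is Lipschitz, and the sets $U(t)$ have countably many face directions altogether.*

*(iii) There is one input, $A$ and $B=b$ are constant, and $\nabla_x^2\ell\equiv M^{\mathsf T}M$ for an arbitrary constant matrix $M$.*

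*Proof.* The control-to-state map is affine and compact from $H$ into the continuous functions. Together with convexity and (C1), this gives (C2).

Fix $u,v\in H$. Let $\xi$ be the difference of their trajectories, and let $q$ and $q_T$ be the corresponding differences of $\nabla_x\ell$ and $\nabla g$. Then
$$\mathcal Au-\mathcal Av=B^{\mathsf T}p,\qquad-\dot p=A^{\mathsf T}p+q,\quad p(T)=q_T.$$
A convex function $h$ with $L_h$-Lipschitz gradient satisfies
$$|\nabla h(a)-\nabla h(a')|^2\le2L_h\big[h(a)-h(a')-\nabla h(a')\cdot(a-a')\big].$$
Hence $\|p\|_{H^1}^2\le c(\|q\|^2+|q_T|^2)\le c'D(u,v)$.

(i) Here $q=0$, so $\mathcal Au-\mathcal A0$ is a linear function of the vector $q_T$. Thus (F) holds.

(ii) Take $\Gamma=B$ and $\sigma=1$. We have $\|\chi B^{\mathsf T}p\|_+\le c\|p\|_{H^1}$. The identity
$$\chi B(u-v)=(\chi\xi)'-\chi'\xi-\chi A\xi$$
gives $\|\chi B(u-v)\|_-\le c\|\xi\|$. Strong convexity gives $\|\xi\|^2\le cD(u,v)$. This proves (3.2).

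(iii) Here $q=M^{\mathsf T}M\xi$ and $\|M\xi\|^2\le2D(u,v)$. If $MA^ib=0$ for all $i\ge0$, then $q=0$ and (F) holds.

Otherwise take $\Gamma=1$, and let $\sigma\ge1$ be the least integer with $MA^{\sigma-1}b\ne0$. The adjoint equation gives $(b\cdot p)^{(i)}=(-1)^iA^ib\cdot p$ for $i<\sigma$. Therefore $\|\chi\,b\cdot p\|_+\le c\|p\|_{H^1}$.

Choose a multiple $\mu^{\mathsf T}$ of a row of $M$ with $\mu\cdot A^{\sigma-1}b=1$, and put $k(t)=\mu\cdot e^{At}b$. Let $Y$ be the $\sigma$-fold primitive of $u-v$ with zero initial values. Taylor's formula for $k$ gives
$$\mu\cdot\xi=k*(u-v)=Y+k^{(\sigma)}*Y,$$
where $*$ is convolution on $[0,T]$. This Volterra operator of the second kind is invertible on $L^2(0,T)$. Consequently $\|\chi(u-v)\|_-\le c\|Y\|\le c'\|M\xi\|$, and (3.2) follows. ∎

**Remark 3.1.**

(1) Case (i) contains both control problems of [16]. For Algorithm 1 with $\ell=0$ and $\rho=0$, it is enough that $\nabla g$ be pseudomonotone and Lipschitz, since $\mathcal A$ inherits both properties.

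(2) For Algorithm 1, the only property of the inertia that we used is $\sum\|s_n-u_n\|<\infty$. The step (1.1) with $\sum\varphi_n<\infty$ keeps the iterates bounded and adds another summable perturbation. Thus, under (C1)–(C3), the condition $\sum\varphi_n=\infty$ of [16] serves only to select the limit.

(3) The proximal point method $u_{n+1}=P_C(u_n-\gamma\mathcal Au_{n+1})$ satisfies (3.3) and (3.4) with $s_n=u_n$, $y_n=u_{n+1}$, $\phi=0$ and some $\nu_n\in N_C(y_n)$. The proofs of Lemma 3.1 and Claims 1 and 2 therefore apply, and it converges in norm under (C1)–(C3).

## 4. Examples

A fixed discretization cannot distinguish weak from strong convergence, so we treat all examples analytically.

**Example 4.1** (Distributed control). Let $\mathcal D=-\Delta$ on a bounded open set, or $\mathcal D=\partial_t-\Delta$ on a bounded space-time cylinder. Let $\Omega$ be an open subset of this domain. Minimize $\frac12\|x-x_d\|^2$, with $x_d\in L^2$, subject to
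$$\mathcal Dx=u,\qquad u_a\le u\le u_b\ \text{ in }\Omega.$$
The bounds belong to $L^\infty$, and the Dirichlet and initial data are zero.

The solution operator is compact, so (C2) holds. Take $\Gamma=1$, with $\sigma_i=2$ for space variables and $\sigma_i=1$ for time. Then $\|f\|_+$ is equivalent to $\|f\|+\|\mathcal D^*f\|$. If $\xi$ is the difference of the states of $u$ and $v$, then $D(u,v)=\frac12\|\xi\|^2$. For test functions $f$,
$$|\langle\chi(u-v),f\rangle|=|\langle\xi,\mathcal D^*(\chi f)\rangle|\le c\|\xi\|\|f\|_+.$$
Also $\mathcal Au-\mathcal Av=p|_\Omega$, where $p$ is the adjoint state with $\mathcal D^*p=\xi$. The energy estimate bounds $p$ and its spatial gradient by $c\|\xi\|$, so $\|\chi p\|_+\le c'\|\xi\|$.

This proves (3.2). Both algorithms and the proximal point method therefore converge in norm for every target, attainable or not. For these equations, this removes the difficulty reported in [14].

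The next two problems mark the limits of Corollary 3.1. Both are posed on $[0,2]$ with zero initial state.

**Example 4.2** (Linear-quadratic tracking with three inputs).
$$\begin{aligned}\text{minimize}\quad&\tfrac12\int_0^2|y(t)-y_d(t)|^2dt\\ \text{subject to}\quad&\dot x_1=x_2,\quad\dot x_2=u^3,\quad\dot y_1=u^1-x_1,\quad\dot y_2=u^2-x_2,\\&(u^1)^2+(u^2)^2\le1,\quad|u^3|\le1.\end{aligned}$$

**Example 4.3** (Double integrator with a convex running cost).
$$\text{minimize}\quad\int_0^2\ell(t,x(t))\,dt\qquad\text{subject to}\quad\dot x_1=x_2,\quad\dot x_2=u,\quad|u|\le1.$$

In Example 4.2, let $L$ be the Lipschitz constant of $\nabla J$, which does not depend on $y_d$. In Example 4.3, prescribe any $L>0$. For the rest of this section, **fix either Algorithm 1 with $\gamma_1\le\phi/L$ or Algorithm 2, and start it at $u_0=u_1=0$.** Its other parameters are arbitrary.

As in [1, 10], we turn the error slowly through infinitely many orthogonal directions. Here this has to be done by pointwise restrictions on a planar state, while the control stays bounded. We write $x^v$ for the trajectory of the double integrator with control $v$.

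**Lemma 4.1.** *Let $\eta>0$. There are finite sets $\emptyset=\mathcal F_0\subset\mathcal F_1\subset\cdots$ of polynomial maps $[0,2]\to\mathbb R^2$, controls $\bar v$ and $v_j$ with $v_0=0$, and numbers $\eta_j>0$ with $\sum_{j\ge0}\eta_j\le\eta$, such that the sets*
$$Z_j=\{v:\ |v|\le1\text{ a.e.},\ \ |x^v(t)+a(t)|\le1\ \ \forall t\in[0,2],\ a\in\mathcal F_j\}$$
*have the following properties.*

*(i) $v_j\in Z_j$, $\bigcap_jZ_j=\{\bar v\}$ and $\|v_j-\bar v\|\ge1/20$.*

*(ii) $|x^{v_j}|\le1$, $|x^{\bar v}|\le1$ and $\|x^{v_{j+1}}-x^{v_j}\|\le\eta_j$.*

*(iii) $\|v-v_{j+1}\|^2\le\|v-v_j\|^2+\eta_j$ for all $v\in Z_j$.*

*Proof.* Let $q=3/2$ and let $K$ be a large integer. All constants in $O(\cdot)$ are absolute.

For $i\ge K$, let $h_i(t)=\operatorname{sign}\sin(2^i\pi t)$ on $[1,2]$ and $h_i=0$ on $[0,1)$. These Rademacher functions are orthonormal. Their primitives $\zeta_i(t)=\int_0^th_i$ satisfy $0\le\zeta_i\le2^{-i}$.

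List the pairs $(k,l)$ with $k>K$ and $0\le l<k^2$ in lexicographic order as $j=1,2,\dots$. Below, $(k,l)$ is always the pair belonging to $j$. Put
$$\theta_j=\sum_{i=K}^{k-1}q^i\zeta_i+\frac l{k^2}q^k\zeta_k,\qquad\theta=\sum_{i\ge K}q^i\zeta_i,\qquad X(t)=1+\int_0^t\theta.$$
The function $\theta$ is of Takagi–Landsberg type. For large $K$, we have $0\le\theta\le1$ and $1\le X\le2$. The sequence $\theta_j$ is nondecreasing, and
$$0\le\theta-\theta_j\le4(3/4)^k,\qquad\theta=\theta_j\ \text{ on }\ G_k:=2^{1-k}\mathbb Z\cap[1,2].$$

Define $r_j=1/(10\|\dot\theta_j\|)$ and $\omega_j=r_j\dot\theta_j$. The sequence $r_j$ is nonincreasing. From $\|\dot\theta_j\|\ge q^{k-1}$, $|\dot\theta_j|\le3q^k$ and $\dot\theta_{j+1}-\dot\theta_j=k^{-2}q^kh_k$, we get
$$r_j\le q^{-k},\qquad\|\omega_j\|=\tfrac1{10},\qquad|\omega_j|\le0.45,\qquad\|\omega_{j+1}-\omega_j\|\le k^{-2}.\tag{4.1}$$
Moreover, since $\tau\mapsto\tau/\sqrt{c+\tau^2}$ is increasing for $c>0$,
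$$\omega_{j+1}-\omega_j=\sum_{i=K}^kc_ih_i\qquad\text{with }|c_i|\le1\text{ and }c_k\ge0.\tag{4.2}$$

**Claim 1.** *There are controls $\tilde v_j=\omega_j+O((3/4)^k)$, uniformly in $t$, such that $x=0$ and all $x=x^{\tilde v_i}$ with $i\ge j$ satisfy, on $[0,2]$,*
$$|x_1|\le2r_j,\quad|x_2|\le2r_j,\quad\frac{\theta_jx_1}X-6r_j(1-t)_+\le x_2\le\frac{\theta x_1}X+6r_j(1-t)_+.\tag{4.3}$$

We define $\tilde v_j$ through its trajectory. On $[0,1]$ take $x_1=r_j(3t^2-2t^3)$ and $x_2=6r_jt(1-t)$. On $[1,2]$ take
$$x_1=\varrho_jX,\qquad x_2=\varrho_j\theta_j,\qquad\varrho_j(t)=r_j\exp\Big(-\int_1^t\frac{\theta-\theta_j}X\Big).$$
The two pieces agree at $t=1$, and $\dot x_1=x_2$. The control $\tilde v_j=\dot x_2$ is $O(r_j)$ on $[0,1]$ and equals $\varrho_j\dot\theta_j+\dot\varrho_j\theta_j$ on $[1,2]$. Both $\varrho_j-r_j$ and $\dot\varrho_j$ are $O(r_j(3/4)^k)$, which gives the estimate. Finally, (4.3) follows from $r_i\le r_j$ and $\theta_j\le\theta_i\le\theta$. This proves Claim 1.

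Put $\bar v=-\tilde v_1$, $v_j=\bar v+\tilde v_j$ and $v_0=v_1=0$. For large $K$ we have $|\tilde v_j|\le1/2$ and $\|\tilde v_j\|\ge1/20$.

**Claim 2.** *One can choose $\mathcal F_j$ so that $\bar v,v_j\in Z_j$ and, for every $v\in Z_j$, the trajectory $x^{v-\bar v}$ satisfies (4.3) up to errors $O(r_j^2)$.*

Each of the six inequalities in (4.3) has the form $\mathbf n(t)\cdot x\le\kappa(t)$. Here $\mathbf n$ and $\kappa$ are continuous, $|\mathbf n|=1$ and $0\le\kappa\le6r_j$. Put $a^0=(1-\kappa-10r_j^2)\mathbf n$, and choose a polynomial map $a$ with
$$|a+x^{\bar v}-a^0|\le r_j^2/2\quad\text{on }[0,2].$$
Form $\mathcal F_j$ by adding these six maps to $\mathcal F_{j-1}$.

Let $x=x^{v-\bar v}$. If $x$ satisfies (4.3), then $|x|\le3r_j$ and $0\le\mathbf n\cdot(x+a^0)\le1-10r_j^2$. Therefore
$$|x+a^0|^2\le(1-10r_j^2)^2+9r_j^2\le1-r_j^2,$$
and so $|x^v+a|\le1$. Conversely, $|x^v+a|\le1$ implies $\mathbf n\cdot x\le\kappa+11r_j^2$. With Claim 1, this proves Claim 2. Since $r_j\to0$, it also proves (i).

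**Claim 3.** *For $j\ge1$ and $v\in Z_j$, we have $\langle v-\bar v,\omega_j-\omega_{j+1}\rangle\le O(k^{-4}+(8/9)^k)$.*

Let $x=x^{v-\bar v}$. On $[1,2]$, put $\varrho=x_1/X$ and $\xi=x_2-\theta_j\varrho$. By Claim 2,
$$\varrho=O(r_j),\qquad\dot\varrho=\frac{x_2-\theta\varrho}X=O\big(r_j(3/4)^k\big).$$
Also $\xi\ge-O(r_j^2)$ on $[1,2]$, and $\xi=O(r_j^2)$ on $G_k$. Differentiating $x_2=\theta_j\varrho+\xi$ gives
$$v-\bar v=\frac{\varrho(1)}{r_j}\,\omega_j+\dot\xi+O\big((3/4)^k\big)\quad\text{on }[1,2].$$
By (4.1), $\langle\omega_j,\omega_j-\omega_{j+1}\rangle=\frac12\|\omega_j-\omega_{j+1}\|^2=O(k^{-4})$.

It remains to treat $\dot\xi$. For $i<k$, the function $h_i$ is constant on $2^i$ intervals with endpoints in $G_k$, so $\int_1^2\dot\xi h_i=O(2^ir_j^2)$. Between consecutive points $t',t''$ of $G_k$,
$$\int_{t'}^{t''}\dot\xi h_k=2\xi\Big(\frac{t'+t''}2\Big)-\xi(t')-\xi(t'')\ge-O(r_j^2).$$
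Now (4.2) gives $\int_1^2\dot\xi\,(\omega_j-\omega_{j+1})\le O(2^kr_j^2)=O((8/9)^k)$. This proves Claim 3.

Since $\|\omega_j\|=\|\omega_{j+1}\|$, Claims 1 and 3 give (iii) for $j\ge1$ with $\eta_j=c(k^{-4}+(8/9)^k)$, where $c$ is absolute. Property (ii) follows from $|x^{\tilde v_j}|\le3r_j$, after enlarging $c$. For $j=0$ take $\eta_0=\eta/2$. Finally,
$$\sum_{j\ge1}\eta_j=c\sum_{k>K}\big(k^{-2}+k^2(8/9)^k\big)\le\eta/2$$
for large $K$. ∎

Call $J$ *admissible* if it is convex and $\nabla J$ satisfies (C2) with the constant $L$. Put $\operatorname{dist}(J,J')=\sup_H\|\nabla J-\nabla J'\|$.

**Lemma 4.2.** *Let $\eta_j>0$ and $\sum\eta_j\le\eta\le1$. Suppose that admissible functionals $J_j$ and minimizers $w_j$ of $J_j$ over $C$ are constructed recursively, with $w_0=0$. Assume that at each stage there is $\hat w_j\in H$ with the following properties.*

*(a) Every minimizer $u$ of $J_j$ satisfies $\|u-\hat w_j\|^2\le\|u-w_j\|^2+\eta_j$.*

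*(b) The next pair can be chosen with $\operatorname{dist}(J_j,J_{j+1})+\|w_{j+1}-\hat w_j\|$ arbitrarily small.*

*If these choices are small enough, then $\nabla J_j$ converges uniformly, and the iterates for the limit problem satisfy $\|u_{n_j}-w_j\|<2\sqrt\eta$ for some $n_0<n_1<\cdots$.*

*Proof.* For admissible $J$ close to $J_0$, the algorithm provides points $z_n$ and numbers $\beta_n\ge0$ with three properties:

- $E_n(v)=\|z_n-v\|^2+\beta_n$ is nonincreasing for every minimizer $v$;
- $\{u_n\}$ is a regular average of $\{z_n\}$ and converges weakly to a minimizer;
- for fixed $n$, the triple $(u_n,z_n,\beta_n)$ depends continuously on $J$.

For Algorithm 2, use Lemma 3.2 with $\beta_n=2\gamma\alpha_{n-1}^2j_n$. Continuity follows by induction on $n$.

For Algorithm 1, the condition $\gamma_1\le\phi/L$ makes the step size constant. The inertial term is the projection of $\delta(u_n-u_{n-1})$ onto the ball of radius $\epsilon_n$, so continuity again follows by induction. Let $c=2(\operatorname{diam}C+1)$. All iterates vanish for $J_0$, and $\sum\epsilon_n<\infty$. Hence $c\sum\|s_n-u_n\|\le\eta$ for $J$ close to $J_0$. By (3.4), both $\|s_n-v\|$ and $\|u_n-v\|$ are then at most $c/2$. Thus we may take $z_n=u_n$ and $\beta_n=\eta-c\sum_{k<n}\|s_k-u_k\|$.

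Put $\kappa_j=\eta+2\sum_{i<j}\eta_i\le3\eta$ and $n_{-1}=1$. Assume inductively that the run for $J_j$ satisfies $E_{n_{j-1}}(w_j)\le\kappa_j$. This is true for $j=0$. In that run, $E_n(w_j)\le\kappa_j$ for all $n\ge n_{j-1}$, so
$$\limsup_n\|u_n-w_j\|\le\sqrt{3\eta}.$$
The function $\Phi(z)=\|z-\hat w_j\|^2-\|z-w_j\|^2$ is continuous and affine. By (a) and weak convergence, $\lim\Phi(u_n)\le\eta_j$. By regular averaging, $\liminf\Phi(z_n)\le\eta_j$. We can therefore choose $n_j>n_{j-1}$ with
$$\|u_{n_j}-w_j\|<2\sqrt\eta,\qquad E_{n_j}(\hat w_j)<\kappa_{j+1}.$$

By continuity, there is $\tau_j>0$ such that both inequalities persist when $J_j$ and $\hat w_j$ are changed by at most $\tau_j$. Take $\tau_0$ small enough to ensure also the required closeness to $J_0$. Choose the next pair so that the quantity in (b) is at most $2^{-j-1}\min_{i\le j}\tau_i$. This continues the induction. The gradients converge uniformly, and the limit is within $\tau_j$ of $J_j$ for every $j$. The conclusion follows. ∎

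**Theorem 4.1.** *For the fixed algorithm, there exist*

*(1) a Lipschitz target $y_d$ in Example 4.2, and*

*(2) a nonnegative $\ell\in C^\infty([0,2]\times\mathbb R^2)$ in Example 4.3, convex in $x$, with bounded $x$-Hessian and with $\nabla J$ being $L$-Lipschitz,*

*such that the problem has exactly one optimal control and the iterates converge to it weakly but not strongly.*

*Proof.* Apply Lemma 4.1 with $\sum\eta_j\le10^{-5}$. We will use Lemma 4.2 with $\eta=10^{-4}$.

(1) Choose pairwise disjoint measurable sets $S_a\subset[0,2]$, for $a\in\bigcup_j\mathcal F_j$, each having positive measure in every subinterval. To obtain them, enumerate the pairs consisting of a map $a$ and a rational interval. In each such interval choose a nowhere dense compact set of positive measure, disjoint from those already chosen, and add it to $S_a$.

When $a$ first appears in the construction, put $S_a'=S_a\cap O_a$, where $O_a$ is open, dense and of very small measure. Then $S'_a$ still has positive measure in every subinterval. Define
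$$f_j=\sum_{a\in\mathcal F_j}\mathbf 1_{S_a'}\,a,$$
and let $J_j$ be the cost with target $y_d(t)=\int_0^tf_j$.

The controls of zero cost are exactly those of the form $u=(f_j+x^v,v)$. By Lemma 4.1(i) and (ii), the control $w_j=(f_j+x^{v_j},v_j)$ is feasible. So the minimizers are the feasible controls of this form. For such a control, $|x^v+a|\le1$ a.e. on $S_a'$ for each $a\in\mathcal F_j$. By continuity this holds on all of $[0,2]$, and hence $v\in Z_j$.

Put $\hat w_j=(f_j+x^{v_{j+1}},v_{j+1})$. For a minimizer $u$, feasibility of $u$ and $w_j$ gives $\|x^v-x^{v_j}\|\le2\sqrt2$. By Lemma 4.1(ii) and (iii),
$$\|u-\hat w_j\|^2-\|u-w_j\|^2\le\eta_j+\eta_j(4\sqrt2+\eta_j)\le7\eta_j.$$
Both $\operatorname{dist}(J_j,J_{j+1})$ and $\|w_{j+1}-\hat w_j\|$ are $O(\|f_{j+1}-f_j\|)$. They become arbitrarily small when the new sets $O_a$ are small. Thus Lemma 4.2 applies with $7\eta_j$ in place of $\eta_j$.

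The limit problem has target $\int_0^tf$, where $f=\sum_a\mathbf 1_{S_a'}a$. Since $|a|\le1+|x^{\bar v}|\le2$, this target is Lipschitz. The argument above shows that the only minimizer is $u^*=(f+x^{\bar v},\bar v)$. By Lemma 3.1 or 3.2, $u_n\rightharpoonup u^*$. However,
$$\|u_{n_j}-u^*\|\ge\|v_j-\bar v\|-\|u_{n_j}-w_j\|\ge\tfrac1{20}-\tfrac1{50}>0.$$

(2) Let $\psi\in C^\infty(\mathbb R)$ be convex and nonnegative, vanish exactly on $(-\infty,0]$, and have bounded first and second derivatives. Put
$$\ell_j(t,x)=\sum_{a\in\mathcal F_j}\psi\big(|x+a(t)|-1\big).$$
This function is smooth and convex in $x$, with bounded $x$-gradient and $x$-Hessian. For weights $\lambda_i>0$, let $J_j$ have the running cost $\sum_{1\le i\le j}\lambda_i\ell_i$. Its set of minimizers is $Z_j$.

Take $w_j=v_j$ and $\hat w_j=v_{j+1}$. Condition (a) of Lemma 4.2 is Lemma 4.1(iii), and (b) holds for small $\lambda_{j+1}$. Take the weights smaller still, so that $\ell=\sum\lambda_i\ell_i$ converges in $C^\infty$ on compact sets, has bounded $x$-Hessian, and all the gradients $\nabla J_j$ are $L$-Lipschitz. The only minimizer of the limit problem is $\bar v$. As before, $u_n\rightharpoonup\bar v$ and $\|u_{n_j}-\bar v\|\ge\frac1{20}-\frac1{50}$. ∎

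**Remark 4.1.** Both counterexamples satisfy every hypothesis of Corollary 3.1(ii) except strong convexity. Example 4.2 violates only the single-input hypothesis of Corollary 3.1(iii). Example 4.3 violates only its hypothesis of a constant Hessian. On both problems, the viscosity algorithm of Tan and Qin converges strongly by [16, Theorem 3.1].

## 5. The conclusion

For terminal costs, strongly convex state costs, time-invariant single-input quadratic problems and distributed tracking problems, the viscosity step can be omitted. In particular, FISTA gives norm convergence of the controls on these problems together with its $O(n^{-2})$ rate for the cost. For general convex control problems, omitting the step can destroy strong convergence, even for a time-invariant linear-quadratic problem.

We have not decided the linear-quadratic case with a singular state weight when there are exactly two inputs, or when there are several inputs and the control set is a box. Our proof also gives no rate for $\|u_n-u^*\|$.

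## References

[1] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978) 369–376.

[2] E.J. Balder, On weak convergence implying strong convergence in $L_1$-spaces, Bull. Austral. Math. Soc. 33 (1986) 363–368.

[3] S. Bartz, H.H. Bauschke, Y. Gao, W.M. Moursi, Strong convergence of FISTA for affinely constrained convex quadratic minimization, arXiv:2604.01636.

[4] H.H. Bauschke, T.T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

[5] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183–202.

[6] J.M. Borwein, B. Sims, M.K. Tam, Norm convergence of realistic projection and reflection methods, Optimization 64 (2015) 161–178.

[7] R.I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715.

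[8] FISTA converges only weakly, arXiv:2612.10287.

[9] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991) 403–419.

[10] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[11] U. Jang, E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.

[12] J.-J. Moreau, Un cas de convergence des itérées d'une contraction d'un espace hilbertien, C. R. Acad. Sci. Paris Sér. A 286 (1978) 143–144.

[13] P. Pedregal, Parametrized Measures and Variational Principles, Birkhäuser, Basel, 1997.

[14] F. Pörner, D. Wachsmuth, An iterative Bregman regularization method for optimal control problems with inequality constraints, arXiv:1603.05792.

[15] J. Preininger, P.T. Vuong, On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions, Comput. Optim. Appl. 70 (2018) 221–238.

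[16] B. Tan, X. Qin, Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems, arXiv:2007.11761.

[17] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[18] A. Visintin, Strong convergence results related to strict convexity, Comm. Partial Differential Equations 9 (1984) 439–466.
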